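# A Sharp Size Threshold for Approximating the k-Distance near Low-Dimensional Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a cloud of $n$ points, in a Euclidean space of unrestricted dimension, within Wasserstein distance $\sigma$ of a measure of dimension at most $\ell$. Let $m_0=k/n\le 1/16$. We study the worst-case number of barycenters needed to approximate the $k$-distance to $P$ with small uniform error $\varepsilon$. For fixed $\ell$, we determine its logarithm up to a constant factor, outside an arbitrarily narrow window around $\varepsilon=\sigma/\sqrt{m_0}$. When $m_0^{1/\ell}\le\sigma/\sqrt{m_0}$, this number jumps across the window from a polynomial in $1/\varepsilon$ to $\exp(\Theta(\varepsilon^{-2\ell/(\ell+2)}))$. For arbitrary weighted points, the jump occurs at exactly half that error. We also show that the witnessed $k$-distance of Guibas, Mérigot, and Morozov has error at most $\sigma/\sqrt{m_0}+O(m_0^{1/\ell})$. As a consequence, there are noisy samples of smooth $\ell$-dimensional tori on which no set of $\exp(n^{c})$ barycenters improves on it by even one percent.

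## 1 Introduction

**Motivation and prior work.** The $k$-distance $d_{P,k}(x)$ is the root mean square distance from $x$ to its $k$ nearest neighbors in $P$. Chazal, Cohen-Steiner, and Mérigot [5] introduced it to make geometric inference robust to outliers. It is a power distance to the barycenters of the $k$-subsets of $P$, and these are too numerous to compute with. Guibas, Mérigot, and Morozov [7] asked whether a small set of barycenters can give a small uniform error. Their *witnessed $k$-distance* $d^w_{P,k}$ keeps one barycenter per input point. They analyze it under two hypotheses, which we state in a convenient unit of length.

- **(H1)** A probability measure $\mu$ on $\mathbb R^d$, with support $K$, has dimension at most $\ell$. That is, $\operatorname{diam}K\le1$ and $\mu(B(p,r))\ge r^\ell$ for all $p\in K$ and $r\le 1$.
- **(H2)** The uniform measure $\nu_P$ on the $n$ points of $P$ satisfies $W_2(\mu,\nu_P)\le\sigma$.

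Throughout, $\ell\ge1$ is a fixed integer, $d$ is unrestricted, and
$$m_0=k/n\le 1/16,\qquad \rho=\sigma/\sqrt{m_0}.$$
We call $\rho$ the *noise level*. The results of [7] compare both $d_{P,k}$ and $d^w_{P,k}$ with the distance $d_K$ to the support. Together they give $\|d^w_{P,k}-d_{P,k}\|_\infty\le 7\rho+25m_0^{1/\ell}$.

An error proportional to $\rho$ is natural when the target is the unknown function $d_K$. But $d_{P,k}$ is known exactly, so one might expect a few more barycenters, better chosen, to approximate it far more accurately.

Subsequent work does not settle this point. Buchet, Chazal, Oudot, and Sheehy [3] prove $d^w_{P,k}\le\sqrt6\,d_{P,k}$. Brécheteau and Levrard [2] obtain small approximations whose error is measured on average over the data. The closest result is Mérigot's lower bound [10] for points on a high-dimensional sphere, with $k=n/2$. If that sphere is viewed as pure noise, the bound has the form $\exp(\Omega(\rho^2/\varepsilon^2))$. This is only a constant when $\varepsilon$ is a fixed fraction of $\rho$.

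**Contributions.** We show that the noise level is an exact barrier. Our first step, Theorem 1, lowers the coefficient of $\rho$ to one:
$$\|d^w_{P,k}-d_{P,k}\|_\infty\le\rho+7(16m_0)^{1/\ell}.$$

We then determine what it costs to do better. Let $N(\varepsilon)$ be the number of weighted points, or *sites*, that a power distance needs in order to approximate $d_{P,k}$ with uniform error $\varepsilon$. We take the worst case over all inputs satisfying (H1) and (H2) with the given $\ell,m_0,\sigma$. We consider two models: we put $\theta=1$ if the sites must be barycenters of $k$ points of $P$, and $\theta=1/2$ if they are arbitrary. Set
$$J=\varepsilon^{-2\ell/(\ell+2)},\qquad j=\min\{J,\ 1+m_0\varepsilon^{-\ell}\}.\tag{1}$$

**Size Theorem (Theorem 2).** *Fix $\eta\in(0,1)$. For every $\sigma>0$, every rational $m_0\in(0,1/16]$, and every $\varepsilon\le\varepsilon_0(\ell,\eta)$,*
$$\log N(\varepsilon)=\begin{cases}\Theta\big(j\log(2J/j)\big)&\text{if }\varepsilon\ge(1+\eta)\,\theta\rho,\\ \Theta\big(J+\rho^2/\varepsilon^2\big)&\text{if }\varepsilon\le(1-\eta)\,\theta\rho.\end{cases}$$
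*The constants depend only on $\ell$ and $\eta$.*

Suppose $m_0^{1/\ell}\le\rho$ and $\rho$ is small. Then $\rho^{-O(1)}$ barycenters achieve error $1.01\rho$, while error $0.99\rho$ requires $\exp(\Theta(\rho^{-2\ell/(\ell+2)}))$ of them. The hard inputs can be random samples of polynomial size, which gives the following statement.

**Optimality Theorem (Theorem 3).** *There is $c=c(\ell)>0$ with the following property. For $\eta\in(0,1)$ and large $n$, there are an integer $k$, a measure $\mu$ satisfying (H1) on a smooth $\ell$-dimensional torus in $\mathbb R^n$, and a measure $\nu$ with $W_2(\mu,\nu)=o(1)$. If $P$ consists of $n$ independent samples from $\nu$, then with probability $1-o(1)$, every power distance $g$ with at most $\exp(n^c)$ sites satisfies*
$$\|g-d_{P,k}\|_\infty\ge(1-\eta)\,\theta\,\|d^w_{P,k}-d_{P,k}\|_\infty .$$

The lower bound comes from an interaction between the shape and the noise. The torus has many small bumps, pointing in orthogonal directions. The noise moves a little mass from each bump toward the center. A query near the center gains the full benefit of this displacement only by using almost all the bumps, and its position dictates which ones to leave out. A single site can serve only an exponentially small fraction of these choices.

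**Outline.** Section 2 fixes the notation, and Section 3 analyzes the witnessed $k$-distance. Section 4 constructs the examples, and Section 5 matches them with upper bounds. Section 6 treats random samples. Unless indicated otherwise, implicit constants depend only on $\ell$.

## 2 Background

**Distance to a measure.** Let $\lambda$ be a probability measure on $\mathbb R^d$ with mean $c$ and variance $v$. Its *site* is the point $u_\lambda=(c,\sqrt v)\in\mathbb R^{d+1}$. We write
$$\delta_\lambda(x)=\Big(\int\|x-q\|^2\,d\lambda(q)\Big)^{1/2}=\|(x,0)-u_\lambda\|.$$
The triangle inequality, applied to each of the two expressions, gives
$$\|\delta_\lambda-\delta_{\lambda'}\|_\infty\le\min\{W_2(\lambda,\lambda'),\ \|u_\lambda-u_{\lambda'}\|\}.\tag{2}$$

**Definition 1** ([5, Proposition 3.3]). The *distance to a measure* $\nu$ with mass parameter $m\in(0,1]$ is $d_{\nu,m}(x)=\min_\lambda\delta_\lambda(x)$, where $\lambda$ ranges over probability measures with $\lambda\le\nu/m$.

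This function is nondecreasing in $m$. The Stability Theorem [5, Theorem 3.5] states that
$$\|d_{\nu,m}-d_{\nu',m}\|_\infty\le W_2(\nu,\nu')/\sqrt m .$$
The $k$-distance is $d_{P,k}=d_{\nu_P,m_0}$. Here the minimum is over the probability measures on $P$ whose atoms are at most $1/k$. We call these measures *admissible*.

**Definition 2.** The *power distance* with a finite set of sites $U\subseteq\mathbb R^d\times[0,\infty)$ is $g(x)=\min_{u\in U}\|(x,0)-u\|$. It is *barycentric* if each site is that of the uniform measure on some $k$ points of $P$.

In the usual terminology, $(c,\sqrt v)$ is the point $c$ with weight $-v$. Every power distance is 1-Lipschitz, and every barycentric one is at least $d_{P,k}$. The witnessed $k$-distance is the barycentric power distance that uses the $k$ nearest neighbors of each $q\in P$, including $q$ itself. It therefore agrees with $d_{P,k}$ on $P$.

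## 3 Witnessed k-Distance

We begin by rounding an optimal transport plan to a partition of $P$.

**Lemma 1 (Cells).** *Assume (H1) and (H2), and let $0<s\le1$. Then $K$ is covered by at most $s^{-\ell}$ balls $B(z_i,2s)$ with $z_i\in K$. Moreover, there are a partition of $P$ into cells $P_i$ and vectors $\xi_q$, for $q\in P$, such that*
$$|P_i|\ge\lfloor ns^\ell\rfloor,\qquad \|q-\xi_q-z_i\|\le2s\quad(q\in P_i),\qquad \sum_{q\in P}\|\xi_q\|^2\le k\rho^2 .$$

*Proof.* Take a maximal set of points $z_i\in K$ at pairwise distances greater than $2s$. The Voronoi region $K_i\subseteq K$ of $z_i$ lies in $B(z_i,2s)$ and contains $K\cap B(z_i,s)$. Hence $\mu(K_i)\ge s^\ell$, which proves the first claim.

Let $\pi$ be an optimal plan from $\nu_P$ to $\mu$. The numbers $n\pi(\{q\}\times K_i)$ assign each point $q$ fractionally to the indices $i$, and each index receives at least $\lfloor ns^\ell\rfloor$ units. With costs $\operatorname{dist}(q,B(z_i,2s))^2$, this assignment costs at most $n\sigma^2=k\rho^2$. Transportation constraints are totally unimodular, so some integral assignment has the same properties. It defines the cells. For $q\in P_i$, let $\xi_q$ be $q$ minus its projection onto $B(z_i,2s)$. ∎

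Given a query $x$, let $C$ be its set of $k$ nearest neighbors, and let $C_i=C\cap P_i$. For the indices with $C_i\neq\emptyset$, define
$$w_i=\frac{|C_i|}{k},\qquad e_i=\frac1{|C_i|}\sum_{q\in P_i}\|\xi_q\|^2,\qquad\text{so that}\quad\sum_iw_i=1,\quad\sum_iw_ie_i\le\rho^2.\tag{3}$$
We write $\mathbb E_A$ for the average over $q\in A$.

**Theorem 1 (Sharp Witnessed Bound).** *Assume (H1), (H2), and $m_0\le1/16$. Then*
$$d_K-\rho\le d_{P,k}\le d^w_{P,k}\le\min\{d_K,d_{P,k}\}+\rho+7(16m_0)^{1/\ell}.$$

*Proof.* The first inequality follows from $d_{\mu,m_0}\ge d_K$ and stability. The second holds for every barycentric power distance. For the third, put $s=(16m_0)^{1/\ell}$ and $\kappa=1+\sqrt2$. For all $q\in P$,
$$d^w_{P,k}(x)\le\|x-q\|+d_{P,k}(q).\tag{4}$$
The average of $d_{P,k}(q)^2$ over $C$ is at most twice the variance of $C$, hence at most $2d_{P,k}(x)^2$. Averaging (4) over $C$ therefore gives $d^w_{P,k}\le\kappa\,d_{P,k}$.

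For $p\in K$, stability gives $d_{P,k}(p)\le d_{\nu_P,16m_0}(p)\le s+\rho/4$. Thus $d^w_{P,k}\le d_K+\kappa(s+\rho/4)$, which proves the comparison with $d_K$.

To compare with $d_{P,k}$, apply Lemma 1 at scale $s$. Every cell has at least $16k$ points. Fix $x$ and an index $i$ with $w=w_i>0$, and set
$$a^2=\mathbb E_{C_i}\|\xi_q\|^2,\qquad \bar a=\|\mathbb E_{C_i}\xi_q\|,\qquad u^2=\mathbb E_{P_i\setminus C}\|\xi_q\|^2 .$$
Then $e_i\ge a^2+15u^2/w$. We bound $\Delta_i=d^w_{P,k}(x)-\mathbb E_{C_i}\|x-q\|$ in two ways.

First, $\|x-z_i\|\le\mathbb E_{C_i}\|x-q\|+\bar a+2s$. The uniform measure on $P_i\setminus C$ is admissible, so $d^w_{P,k}(z_i)\le\kappa(u+2s)$. Hence
$$\Delta_i\le\sqrt X+7s,\qquad X=(\bar a+\kappa u)^2\le\tfrac43\bar a^2+24u^2 .$$

Second, average (4) over $C_i$. To bound $d_{P,k}(q)$, use the admissible measure that spreads mass $w$ uniformly on $C_i$ and mass $1-w$ uniformly on $P_i\setminus C$. Within a cell, $\|q-q'\|\le\|\xi_q-\xi_{q'}\|+4s$. Hence
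$$\Delta_i\le\sqrt Y+4s,\qquad Y=2w(a^2-\bar a^2)+(1-w)(a+u)^2 .$$

Using $2au\le wa^2/2+2u^2/w$ and $0<w\le1$, we get
$$Y+\tfrac32wX\le(1+\tfrac32w)a^2+(2-w+36w^2)\frac{u^2}{w}\le(1+\tfrac32w)\Big(a^2+\frac{15u^2}w\Big).$$
So $\min\{X,Y\}\le e_i$, and $\Delta_i\le\sqrt{e_i}+7s$. Averaging with the weights $w_i$ and using (3) gives $d^w_{P,k}(x)\le d_{P,k}(x)+\rho+7s$. ∎

## 4 Lower Bounds

We work with continuous measures here and discretize them later. The following notion lets us treat both models at once.

**Definition 3.** A function $g$ *brackets $f$ with width $\omega$* on a set $Q$ if $-\varepsilon_1\le g-f\le\varepsilon_2$ on $Q$, for some $\varepsilon_1,\varepsilon_2\ge0$ with $\varepsilon_1+\varepsilon_2\le\omega$.

In either model, an approximation with uniform error $\varepsilon$ brackets $d_{P,k}$ with width $\varepsilon/\theta$.

### 4.1 Queries that share a site

For a measure $\nu$, consider the concave function
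$$F(x)=d_{\nu,m_0}(x)^2-\|x\|^2=\min_{\lambda\le\nu/m_0}\int\big(\|q\|^2-2\langle x,q\rangle\big)\,d\lambda(q).$$

**Lemma 2 (Gap).** *Let a power distance $g$ bracket $d_{\nu,m_0}$ with width $\omega$ on a convex set $Q$ where $d_{\nu,m_0}\le D$. If the same site realizes $g$ at $x_1,\dots,x_L\in Q$, then their mean $\bar x$ satisfies*
$$F(\bar x)-\frac1L\sum_aF(x_a)\le\omega(2D+\omega).$$

*Proof.* For that site $u$, the function $A(x)=\|(x,0)-u\|^2-\|x\|^2$ is affine. We have $A(\bar x)\ge g(\bar x)^2-\|\bar x\|^2\ge F(\bar x)-2D\varepsilon_1$. We also have $A(x_a)\le F(x_a)+2D\varepsilon_2+\varepsilon_2^2$. Average the latter over $a$. ∎

Our queries will be indexed by the $b$-subsets of $\{1,\dots,M\}$. The *density* of a family of such subsets is its cardinality divided by $\binom Mb$.

**Lemma 3 (Counting).**

*(i) Let $M\ge6b$. If any two members of a family share more than $b/4$ elements, its density is at most $\exp(-\Omega(b\log(M/b)))$.*

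*(ii) Let $0<\gamma\le1/10$, $M\ge1/\gamma$, $b=\lfloor(1-\gamma)M\rfloor$, and $L=\lceil\gamma^{-3}\rceil$. If any $L$ members of a family, with repetitions allowed, share more than $\gamma b$ elements, its density is at most $\exp(-\gamma^4M/8)$.*

*Proof.* We use the Chernoff–Hoeffding bounds, which also hold for sampling without replacement [8].

(i) A random $b$-subset meets a fixed member in $b^2/M$ elements on average. Put $y=M/(4b)\ge3/2$. The probability of exceeding $b/4$ is at most $\exp(-\frac b4(\log y-1+1/y))$, which gives the claim.

(ii) Start with $I=\{1,\dots,M\}$. As long as some member misses more than $\gamma^3M$ elements of $I$, intersect $I$ with that member. This stops within $L$ steps, so at the end $|I|>\gamma b\ge\gamma M/2$. Every member now misses at most $\gamma^3M\le\gamma^2M/4$ elements of $I$. A random $b$-subset misses at least $\gamma|I|\ge\gamma^2M/2$ on average. A deviation of $\gamma^2M/4$ below the mean has probability at most $\exp(-\gamma^4M/8)$. ∎

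### 4.2 A torus with bumps

Let $z$ be uniform on $(\mathbb R/\mathbb Z)^\ell$, which we equip with the sup metric. If $\Psi$ is a $\Lambda$-Lipschitz map from this torus to $\mathbb R^d$, the law of $\Psi(z)/\Lambda$ satisfies (H1). All the maps below are $O(1)$-Lipschitz. Dividing by a common constant rescales widths and Wasserstein distances by the same factor, so we leave this normalization implicit.

Let $\Phi_0(z)=\ell^{-1/2}(\cos2\pi z_a,\sin2\pi z_a)_{a\le\ell}\in\mathbb R^{2\ell}$. Let $M$ be the $\ell$-th power of an integer, with $h=M^{-1/\ell}\le1/4$. Divide the torus into $M$ cubes of side $h$. The *plateau* of a cube is the concentric cube of half its volume. Choose smooth, $O(1/h)$-Lipschitz functions $\varphi_i$ with values in $[0,1]$, supported inside the $i$-th cube and equal to 1 on its plateau. Then
$$\Phi(z)=\Big(\big(1-h^2\textstyle\sum_i\varphi_i(z)^2\big)^{1/2}\,\Phi_0(z),\ h\varphi_1(z),\dots,h\varphi_M(z)\Big)$$
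is a smooth, $O(1)$-Lipschitz embedding of the torus in the unit sphere of $\mathbb R^{2\ell}\times\mathbb R^M$.

Next we move some mass toward the origin. Fix an integer $b\le M$ and a depth $t>0$. Let $\psi\in[0,1]$ be a random variable, which may depend on $z$, such that for every $i$,
$$\mathbb P(z\in\text{cube }i,\ \psi>0)\le\frac{2m_0}b,\qquad\mathbb P(z\in\text{plateau }i,\ \psi=1)\ge\frac{m_0}b.\tag{5}$$
Let $\nu$ be the law of $(1-t\psi)\Phi(z)$. Given $\tau>0$, the query associated with a $b$-subset $S$ is
$$x_S=(0,\ \tau\mathbf 1_S/\sqrt b).$$

**Lemma 4 (Common Bumps).** *Put $\beta=\tau h/\sqrt b$, and suppose $Lt\le\beta$ and $t+\beta\le1/2$. Let a power distance $g$ bracket $d_{\nu,m_0}$ with width $\omega$ on $B(0,\tau)$. If the same site realizes $g$ at $x_{S_1},\dots,x_{S_L}$, then $I=\bigcap_aS_a$ satisfies*
$$(1-t-\beta)\Big(1-\frac{2|I|}b\Big)\,t\le\omega\Big(1+\tau+\frac\omega2\Big).\tag{6}$$

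*Proof.* Let $x=(0,\tau y/\sqrt b)$ with $y\in[0,1]^M$. Let $q=(1-t\psi)\Phi(z)$ with $z$ in cube $i$, and put $v=\varphi_i(z)y_i$. Then $\|q\|^2-2\langle x,q\rangle$ equals
$$G(\psi,v)=(1-t\psi)^2-2\beta(1-t\psi)v .$$
Expanding,
$$\begin{aligned}G(\psi,v)-G(1,1)&=t(1-\psi)(2-t-t\psi-2\beta)+2\beta(1-t\psi)(1-v)\\&\ge2(1-t-\beta)\,\big[t(1-\psi)+\beta(1-v)\big]\ \ge 0.\end{aligned}$$
For $x=x_S$, condition (5) provides mass at least $m_0$ on which $\psi=v=1$. So $F(x_S)=G(1,1)$.

For the mean $\bar x$ of the $L$ queries, $y_i\le1-1/L$ whenever $i\notin I$. The expression in square brackets is therefore at least $t$, unless $i\in I$ and $\psi>0$. The exceptional points have $\nu$-mass at most $2m_0|I|/b$, and so have mass at most $2|I|/b$ under any $\lambda\le\nu/m_0$. Hence $F(\bar x)-G(1,1)$ is at least twice the left side of (6). Apply Lemma 2 with $D=1+\tau$. ∎

### 4.3 Three examples

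The first example is responsible for the threshold.

**Proposition 1 (Below the Noise Level).** *Let $0<\gamma\le1/10$, $m_0\le1/16$, and $\omega\le\omega_0(\ell,\gamma)$. There are a measure $\mu$ satisfying (H1) on a smooth torus and a measure $\nu$ with*
$$W_2(\mu,\nu)/\sqrt{m_0}\le\omega/(1-7\gamma),$$
*such that every power distance bracketing $d_{\nu,m_0}$ with width $\omega$ has at least $\exp(c_{\ell,\gamma}\,\omega^{-2\ell/(\ell+2)})$ sites, where $c_{\ell,\gamma}>0$.*

*Proof.* Put $t=\omega/(1-5\gamma)$ and $\tau=\gamma$. Let $M$ be the largest $\ell$-th power with
$$M^{1/2+1/\ell}\le\gamma^4/(2t).$$
Take $b$ and $L$ as in Lemma 3(ii). Then $\beta\ge2t/\gamma^3\ge Lt$. For small $\omega$ we also have $M\ge1/\gamma$, $h\le1/4$, $t+\beta\le\gamma$, and $\omega\le\gamma$.

Let $\mu$ be the law of $\Phi(z)$. When $z$ lies in a plateau, set $\psi=1$ with probability $2Mm_0/b\le1$. In all other cases set $\psi=0$. Then (5) holds. The mass that moves is $Mm_0/b\le m_0/(1-2\gamma)$, and it travels a distance $t$. This gives the bound on $W_2(\mu,\nu)$.

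If $|I|\le\gamma b$, the left side of (6) is at least $(1-3\gamma)t$. The right side is at most $(1+2\gamma)(1-5\gamma)t$, which is smaller. So the sets $S$ served by any one site satisfy the hypothesis of Lemma 3(ii). At least $\exp(\gamma^4M/8)$ sites are needed. ∎

In the second example there is no noise, and the displacement is built into the shape.

**Proposition 2 (No Noise).** *Let $m_0\le1/16$ and $\omega\le\omega_0(\ell)$, and define $J,j$ by (1) with $\omega$ in place of $\varepsilon$. For some $\mu$ satisfying (H1), every power distance bracketing $d_{\mu,m_0}$ with width $\omega$ has $\exp(\Omega(j\log(2J/j)))$ sites.*

*Proof.* Let $j'=\min\{J,m_0\omega^{-\ell}\}$, so that $j'\le j\le j'+1$. Let $b=\lfloor24^{-\ell}j'/8\rfloor$.

Suppose first that $b$ is at most a large constant $b_0(\ell)$. For small $\omega$, this forces $m_0^{1/\ell}=O(\omega)$ and $j=O(1)$. Let $\mu$ be the law of $\Phi_0(z)$. On its support $d_{\mu,m_0}=O(\omega)$, so every point of the support lies within $O(\omega)$ of a site. This requires $\Omega(\omega^{-\ell})$ sites, as claimed.

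Now let $b>b_0$. Put $t=12\omega$, $\tau=1$, and $L=2$. Let $M$ be the largest $\ell$-th power not exceeding
$$M^*=\min\{(2t\sqrt b)^{-\ell},\ b/(2m_0)\}.$$
The first term equals $24^{-\ell}b(J/b)^{1+\ell/2}$, which is at least $8bJ/j'$. Since $j'\ge m_0J$, the second is at least $b\max\{8,J/(2j')\}$. For $b_0$ large we have $M\ge\frac34M^*$ and $h\le1/4$. Hence
$$M/b\ge\max\{6,\ 3J/(8j)\}.$$
The choice of $M$ also gives $\beta\ge2t$, and so $t+\beta\le\frac32h\le\frac12$.

Let $\psi$ be a smooth function of $z$. In each cube, it equals 1 on the concentric cube of volume $m_0/b$ and is supported inside the concentric cube of volume $2m_0/b$. As $2m_0/b\le1/M$, condition (5) holds. We can take $t\psi$ to have Lipschitz constant $O(\omega(b/m_0)^{1/\ell})=O(1)$. We may therefore put $\mu=\nu$.

If $|I|\le b/4$, inequality (6) implies $3\omega\le\omega(2+\omega/2)$, which is false. Lemma 3(i) completes the proof. ∎

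The last example is an elementary variant of the phenomenon found by Mérigot [10].

**Proposition 3 (Large Noise).** *Let $m_0\le1/16$ and $\rho\ge10\omega$. There are $\mu$ satisfying (H1) and $\nu$ with $W_2(\mu,\nu)<\sigma$, such that every power distance bracketing $d_{\nu,m_0}$ with width $\omega$ has $\exp(\Omega(\rho^2/\omega^2))$ sites.*

*Proof.* Let $b=\lfloor\rho^2/(100\omega^2)\rfloor$, $M=8b$, and $R=\rho/3$. Let $\mu$ be the law of $(\Phi_0(z),0)\in\mathbb R^{2\ell}\times\mathbb R^M$. To obtain $\nu$, translate a fraction $m_0/b$ of $\mu$ by $R$ along each of the last $M$ axes. Then $W_2(\mu,\nu)^2\le8m_0R^2<\sigma^2$.

Use the queries $x_S$, with $\tau$ so large that $\beta=\tau R/\sqrt b\ge R^2$. We have $F(x_S)=1+R^2-2\beta$. At the midpoint of $x_S$ and $x_{S'}$, the integrand defining $F$ is at least this value everywhere. It is larger by at least $\beta$ outside a set of mass $m_0|S\cap S'|/b$.

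Suppose that the two queries share a site and $|S\cap S'|\le b/4$. Lemma 2 gives
$$\tfrac52\tau\omega\le\tfrac34\beta\le\omega(2\tau+2+2R+\omega),$$
which fails for large $\tau$. Apply Lemma 3(i). ∎

## 5 Matching Upper Bounds

By (2), a family of measures can be replaced by one representative from each ball in a cover of their sites. We first bound the relevant covering numbers. We then show that, above the threshold, a query needs only a few cells.

### 5.1 Covering numbers

Let $K^{[b]}$ be the set of convex combinations of at most $b$ points of $K$. For $b=\infty$, the next lemma is the classical bound on the entropy of a convex hull, developed by Dudley [6], Ball and Pajor [1], and Carl [4]. We adapt the usual chaining proof to keep track of $b$.

**Lemma 5 (Sparse Hull).** *Assume (H1). Let $0<s\le1$, $J_s=s^{-2\ell/(\ell+2)}$, and $p=\min\{b,J_s\}$. Then $K^{[b]}$ is covered by $\exp(O(p\log(2J_s/p)))$ balls of radius $O(s)$.*

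*Proof.* We use Maurey's sampling argument [11]. A convex combination of $N$ vectors of norm at most $R$ lies within $R/\sqrt t$ of an average of $t$ of them, with repetitions allowed. There are at most $\binom{N+t}{t}$ such averages, and
$$\log\tbinom{N+t}t\le\min\{N\log(e+et/N),\ t\log(e+eN/t)\}.$$

By Lemma 1, $K$ has $2^{-i}$-nets $Z_i\subseteq K$ with $|Z_i|\le2^{(i+1)\ell}$. We may take $|Z_0|=1$. Let $i_1\le i_2\le i_3$ be the least integers $i\ge0$ for which $2^{-i}$ is at most $p^{-1/\ell}$, $s\sqrt p$, and $s$, respectively. With $\Lambda=J_s/p\ge1$, we have
$$p^{-2/\ell}s^{-2}=p\Lambda^{1+2/\ell},\qquad(s\sqrt p)^{-\ell}=p\Lambda^{1+\ell/2}.$$

Given $c\in K^{[b]}$, move each of its constituent points to a nearest point of $Z_{i_3}$, from there to a nearest point of $Z_{i_3-1}$, and so on. Let $c_i$ be the combination obtained at level $i$. Then $c_0$ is fixed and $\|c-c_{i_3}\|\le s$. For $i'<i$, the difference $c_i-c_{i'}$ is a convex combination of at most $b$ vectors from a fixed list of $|Z_i|$ vectors of norm $O(2^{-i'})$. We approximate three kinds of increments.

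- *Coarse increments* $c_i-c_{i-1}$, with $i=i_1-r\ge1$ and $r\ge0$. Here $N=O(p2^{-r\ell})$. Take $t=\lceil p\Lambda^{1+2/\ell}8^r\rceil$. The error is $O(s2^{-r/2})$, and the logarithm of the number of choices is $O(p2^{-r\ell}(1+r+\log\Lambda))$.

- *The middle increment* $c_{i_2}-c_{i_1}$. The list has $O(p\Lambda^{1+\ell/2})$ vectors. Only $O(p)$ of them are used, because either $b=p$ or $\Lambda=1$. Choose these vectors first, and then take $t=\lceil p\Lambda^{1+2/\ell}\rceil$. The error is $O(s)$, and the logarithm of the number of choices is $O(p\log2\Lambda)$.

- *Fine increments* $c_i-c_{i-1}$, with $i=i_2+r\le i_3$ and $r\ge1$. Here $N=O(p\Lambda^{1+\ell/2}2^{r\ell})$. Take $t=\lceil p2^{-r}\rceil$, which is $O(p2^{-r})$ because $2^r=O(\sqrt p)$. The error is $O(s2^{-r/2})$, and the logarithm of the number of choices is $O(p2^{-r}(1+r+\log\Lambda))$.

Summing over the increments proves the lemma. ∎

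We turn to the noise vectors of Lemma 1. For $A\subseteq P$, let $V_A=\sum_{q\in A}\|\xi_q\|^2$, and define the ellipsoid
$$E(A)=\Big\{V_A^{-1/2}\sum_{q\in A}a_q\xi_q:\ \sum_qa_q^2\le1\Big\},$$
with $E(A)=\{0\}$ if $V_A=0$. For nonempty $A'\subseteq A$,
$$\mathbb E_{A'}\xi_q\in\sqrt{V_A/|A'|}\;E(A).\tag{7}$$
Let $E^*$ be the convex hull of the ellipsoids $E(P_i)$.

**Lemma 6 (Noise).** *The sets $\rho E(P)$ and $\rho E^*$ are covered, respectively, by $\exp(O(\rho^2/s^2))$ and $\exp(O((\rho^2/s^2)\log(2/s)))$ balls of radius $s$.*

*Proof.* The Gaussian width of a set is the mean of its support function at a standard Gaussian vector. By Sudakov's inequality [9], a set of Gaussian width $W$ is covered by $\exp(O(W^2/s^2))$ balls of radius $s$.

The support function of $E(A)$ is $y\mapsto(\sum_{q\in A}\langle y,\xi_q\rangle^2/V_A)^{1/2}$. It is 1-Lipschitz and has Gaussian mean at most 1. By Gaussian concentration [9], the maximum of at most $s^{-\ell}$ such functions has mean at most $1+\sqrt{2\ell\log(1/s)}$. ∎

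### 5.2 Using few cells

Discard the empty cells in Lemma 1, so that every cell has at least $ns^\ell/2$ points. Set $b=\lfloor2m_0s^{-\ell}\rfloor+2$.

**Lemma 7 (Few Cells).** *For every query $x$ the following hold.*

*(i) Some $k$-subset of $P$ meets at most $b$ cells, and its uniform measure $\lambda$ satisfies $\delta_\lambda(x)\le d_{P,k}(x)+\rho+4s$.*

*(ii) Some probability measure $\lambda$ lies within Wasserstein distance $\rho/2+2s$ of an admissible measure, has its mean in $K^{[b]}+B(0,2s)+\rho E^*$, and satisfies $\delta_\lambda(x)\le d_{P,k}(x)+\rho/2+2s$.*

*Proof.* Use the notation of (3). For each $i$ with $C_i\ne\emptyset$, put $f=|C_i|/|P_i|$ and draw $q$ uniformly from $C_i$. With probability $f$, set $q'=q$. Otherwise draw $q'$ uniformly from $P_i\setminus C_i$. Then $q'$ is uniform on $P_i$. If $f<1$, the inequality $\|\xi-\xi'\|^2\le\|\xi\|^2/(1-f)+\|\xi'\|^2/f$ gives
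$$\mathbb E\|\xi_q-\xi_{q'}\|^2\le\mathbb E_{C_i}\|\xi_q\|^2+\frac{1-f}f\,\mathbb E_{P_i\setminus C_i}\|\xi_q\|^2=e_i .$$
The bound by $e_i$ is trivial if $f=1$.

Let $\Pi$ be the polytope of weights $w'$ on these indices such that
$$0\le w'_i\le|P_i|/k,\qquad\sum_iw_i'=1,\qquad\sum_iw'_ie_i\le\rho^2 .$$
It contains $w$. For $w'\in\Pi$, draw $i$ according to $w'$, and then draw $(q,q')$ as above. The law of $q'$ is admissible, and
$$(\mathbb E\|q-q'\|^2)^{1/2}\le\rho+4s.\tag{8}$$

(i) Let $D_i=\mathbb E_{P_i}\|x-q\|^2$. Taking $w'=w$ in (8) gives $(\sum_iw_iD_i)^{1/2}\le d_{P,k}(x)+\rho+4s$. Now collect $k$ points by taking whole cells in increasing order of $D_i$. From the last cell, take only the required number of points closest to $x$. This greedy choice has mean squared distance at most $\sum_iw_iD_i$ from $x$. It consists of at most $2m_0s^{-\ell}$ whole cells and part of one more.

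(ii) Choose a vertex $w'$ of $\Pi$ that minimizes $\sum_iw'_i\,\mathbb E_{C_i}\|x-q\|^2$. Since $w\in\Pi$, the minimum is at most $d_{P,k}(x)^2$. At most two coordinates of a vertex lie strictly between their bounds, and at most $2m_0s^{-\ell}$ attain the upper bound. So $w'$ has at most $b$ nonzero coordinates.

Let $\lambda$ be the law of $(q+q')/2$. By (8), it lies within Wasserstein distance $\rho/2+2s$ of the law of $q$ and of the law of $q'$. This proves the first and last assertions. By (7), both $\mathbb E_{C_i}\xi_q$ and $\mathbb E_{P_i}\xi_q$ belong to $\sqrt{e_i}\,E(P_i)$. Since $\sum_iw'_i\sqrt{e_i}\le\rho$, the mean of $\lambda$ lies in the stated set. ∎

We can now assemble the bounds.

**Theorem 2 (Size).** *Fix $\eta\in(0,1)$. Let $\sigma>0$, let $m_0\in(0,1/16]$ be rational, and let $\varepsilon\le\varepsilon_0(\ell,\eta)$. Up to factors depending on $\ell$ and $\eta$, the quantity $\log N(\varepsilon)$ equals $j\log(2J/j)$ if $\varepsilon\ge(1+\eta)\theta\rho$, and equals $J+\rho^2/\varepsilon^2$ if $\varepsilon\le(1-\eta)\theta\rho$.*

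*Proof.* In this proof, the constants in cardinality bounds may also depend on $\eta$.

*Upper bounds.* Take $s=c_\ell\eta\varepsilon$ for a small constant $c_\ell$. We use one of three families of measures. In each, the last coordinate of every site is $O(1+\rho)$, because an admissible $\lambda$ satisfies $\delta_\lambda(z_1)\le1+2s+\rho$. We cover the sites by balls of radius $O(s)$ and keep one site from each nonempty ball. By (2), this increases the error by $O(s)$. The last coordinate contributes a factor $O((1+\rho)/s)$ to the number of balls.

First take the uniform measures on all $k$-subsets. By (7), their means lie in $\operatorname{conv}K+B(0,2s)+\rho E(P)$. Lemmas 5 and 6 give a barycentric approximation with error $O(s)\le\varepsilon$ and $\exp(O(J+\rho^2/\varepsilon^2))$ sites. This bound holds in both models, for all $\rho$.

Next let $\theta=1$ and $\varepsilon\ge(1+\eta)\rho$. Take the $k$-subsets that meet at most $b$ cells. Their means lie in $K^{[b]}+B(0,2s)+\rho E(P)$. By Lemma 7(i), the error is at most $\rho+O(s)\le\varepsilon$.

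Finally, let $\theta=1/2$ and $\varepsilon\ge(1+\eta)\rho/2$. Take the measures given by Lemma 7(ii), as $x$ varies. By (2), each satisfies $\delta_\lambda\ge d_{P,k}-\rho/2-2s$ everywhere. So the error is at most $\rho/2+O(s)\le\varepsilon$.

In the last two cases $\rho/s=O(1)$ and $b=\Theta(1+m_0\varepsilon^{-\ell})$. Lemmas 5 and 6 bound the logarithm of the number of sites by $O(j\log(2J/j)+\log(1/\varepsilon))$. The second term is absorbed by the first, which is concave in $j\in[1,J]$ and is $\Omega(\log J)$ at both ends.

*Lower bounds.* Put $\omega=(1+\eta/2)\varepsilon/\theta$. Proposition 2 applies for every $\sigma>0$, with $\nu=\mu$. If $\varepsilon\le(1-\eta)\theta\rho$, then $\omega\le(1-\eta/2)\rho$. In that case Proposition 1, with $\gamma=\eta/20$, gives a measure $\nu$ with $W_2(\mu,\nu)<\sigma$. Proposition 3 supplies the term $\rho^2/\varepsilon^2$ when $\rho\ge10\omega$; otherwise that term is $O(1)$.

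It remains to discretize. In each example $\nu$ has compact support and no atoms. Large samples from $\nu$, with $nm_0$ an integer, give point sets $P$ for which $W_2(\nu_P,\nu)$ is arbitrarily small. Such a set satisfies (H2). By stability, every approximation of $d_{P,k}$ with error $\varepsilon$ then brackets $d_{\nu,m_0}$ with width $\omega$. ∎

## 6 Optimality under Empirical Sampling

The measure $\nu$ of Proposition 1 lives on two $\ell$-dimensional tori, so polynomially many samples reproduce it accurately.

**Theorem 3 (Optimality).** *Let $\eta\in(0,1)$ and $c=\ell/((\ell+2)^2(\ell+4))$. For large $n$, there are $k$, a measure $\mu$ satisfying (H1) on a smooth $\ell$-dimensional torus in $\mathbb R^n$, and a measure $\nu$ with $W_2(\mu,\nu)=o(1)$, for which the following holds. Let $P$ consist of $n$ independent samples from $\nu$, and put $\rho=W_2(\mu,\nu_P)/\sqrt{m_0}$. With probability $1-o(1)$, every power distance $g$ with at most $\exp(n^c)$ sites satisfies*
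$$\|g-d_{P,k}\|_\infty\ \ge\ (1-\eta)\,\theta\,\big(\rho+7(16m_0)^{1/\ell}\big)\ \ge\ (1-\eta)\,\theta\,\|d^w_{P,k}-d_{P,k}\|_\infty,$$
*where $\theta=1$ if $g$ is barycentric and $\theta=1/2$ otherwise.*

*Proof.* Set $\omega=n^{-1/((\ell+2)(\ell+4))}$ and $k=\lfloor n\omega^{2\ell}\rfloor$, so that $m_0\sim\omega^{2\ell}$. Take $\mu$ and $\nu$ from Proposition 1 with $\gamma=\eta/10$. The ambient dimension $2\ell+M$ is less than $n$.

For any $s\le1$, the support of $\nu$ splits into $O(s^{-\ell})$ pieces of diameter at most $s$. Match $\nu_P$ with $\nu$ inside each piece as far as possible. By Cauchy–Schwarz, the expected unmatched mass is $O(\sqrt{s^{-\ell}/n})$, and this mass travels a distance $O(1)$. Taking $s=n^{-1/(\ell+4)}=\omega^{\ell+2}$ gives
$$\mathbb E\,W_2(\nu_P,\nu)^2=O(\omega^{2\ell+4}).$$
By Markov's inequality, $\zeta=W_2(\nu_P,\nu)/\sqrt{m_0}$ is at most $\omega^{3/2}$ with probability $1-o(1)$. On this event,
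$$\rho+7(16m_0)^{1/\ell}\le\frac{\omega}{1-7\gamma}+o(\omega).$$

If $g$ has error $\varepsilon$, it brackets $d_{\nu,m_0}$ with width $\varepsilon/\theta+2\zeta$. Since $\omega^{-2\ell/(\ell+2)}=n^{2c}$, Proposition 1 forces this width to exceed $\omega$ for large $n$. Hence $\varepsilon\ge(1-o(1))\theta\omega$. As $7\gamma<\eta$, the first inequality follows. The second is Theorem 1. ∎

In these examples, $m_0^{1/\ell}$ is negligible compared with the error. So the coefficient 1 of $\rho$ in the bound on $\|d^w_{P,k}-d_{P,k}\|_\infty$ cannot be lowered, whatever constant multiplies $m_0^{1/\ell}$. The same is true for every other rule that selects polynomially many barycenters.

## 7 Discussion

**Smoothness.** The tori above have large curvature, but bounding it does not remove the barrier. Fix an integer $a\ge2$, and give the bumps height $h^a$ instead of $h$. All derivatives of $\Phi$ up to order $a$ are then bounded independently of $M$. The proof of Proposition 1 goes through with $\beta=\tau h^a/\sqrt b$ and $M^{1/2+a/\ell}\le\gamma^4/(2t)$. It gives $\exp(c_{\ell,\gamma,a}\,\omega^{-2\ell/(\ell+2a)})$ sites, and Theorem 3 holds with a smaller $c$. We do not prove a matching upper bound for this smoother class.

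**Scope.** Proposition 1 uses only queries in a small ball around the center of the torus, so the threshold is not an effect of queries at infinity. The ambient dimension does have to grow: in fixed dimension, a grid in the space of sites achieves any error $\varepsilon\le 1$ with $O_d(((1+\rho)/\varepsilon)^{d+1})$ barycenters. The noise in our examples is chosen adversarially within the Wasserstein ball, and we make no claim for Gaussian noise. The growth of $N(\varepsilon)$ inside the window $\varepsilon=(1+o(1))\theta\rho$ remains open.
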